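\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\col{\operatorname{col}}
\def\diag{\operatorname{diag}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\cala{\mathcal{A}}
\def\cali{\mathcal{I}}
\def\cale{\mathcal{E}}
\def\call{\mathcal{L}}

\begin{document}

\title{State Observation of Synchronous Generators from Phasor and Field Voltage Measurements: The Roles of Active and Reactive Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global convergence proofs for generator observers based on Phasor Measurement Units usually rest on an excitation hypothesis or on knowledge of the mechanical subsystem. We show that, if the field voltage is measured, both can be replaced by conditions on the measured powers. Throughout, the electrical parameters are known, the data are bounded and the internal voltage is bounded away from zero.

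The first result concerns the fourth order flux-decay model without transient saliency, with uniformly positive field voltage, $X_d\ge X_q$, and a ratio of normalized rotor time constants larger than two. We find \emph{all} its indistinguishable trajectories. The rotor angle and internal voltages are uniquely determined unless the \emph{active power} vanishes identically, and in that case only a mirror ambiguity remains. A finite-dimensional observer recovers them exactly, in finite time, on every loaded trajectory, with no restriction on the operating region. Under a sharp lower bound on the field voltage, automatic if $X_d=X_q$, it is exact once a fixed amount of energy has been exchanged, and under sustained load its error is linear in small noise.

The second result concerns phasor models with any number of rotor circuits, saliency and uniformly convex magnetic saturation. A copy of the machine, terminated in the measured admittance, is a globally exponentially convergent observer under a \emph{reactive power} condition that holds whenever $Q\ge0$. For this class of machines the threshold cannot be improved.
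\end{abstract}

\section{Introduction}
\label{sec1}

\IEEEPARstart{M}{onitoring} a power system during a disturbance calls for the rotor angles and fluxes of its generators, whereas Phasor Measurement Units (PMUs) record only terminal voltages and currents. Reconstructing the former from the latter is the task of dynamic state estimation \cite{ZHA}. Two questions underlie it: along which trajectories do the measurements determine the state, and which observer is guaranteed to find it? Rank tests \cite{ROU,KAN} give local or generic answers to the first one. Most answers to the second one are Kalman filters validated by simulation; see \cite{VEN} for a direct computation of the states and \cite{NUG} for a design based on Lipschitz bounds.

For the third order model the rotor angle is an algebraic function of the measurements \cite{LOR}. Bobtsov, Ortega, Nikolaev, Schiffer and Lorenz-Meyer \cite{BOB} showed that this is false for the fourth order model. They rewrote its electrical dynamics as a linear time-varying system with a quadratic output, and built an observer that converges if a certain determinant $\Delta$ is not square integrable. Saliency was included in \cite{BOB24}, where one of the designs also dispenses with the field voltage. That work integrates the swing equation in open loop, so it needs the mechanical power and parameters. Linear systems with polynomial outputs are treated in \cite{THE,YI}, under observability of a lifted linear system.

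These results leave open which trajectories are determined by the electrical measurements. In fact, Section \ref{sec3} shows that $\Delta$ is \emph{always} square integrable when the generator supplies reactive power, and that the lifted regression is singular at some loaded equilibria. We obtain the following answers, for bounded data, known electrical parameters and an internal voltage bounded away from zero.

\begin{itemize}
\item For the model of \cite{BOB}, with uniformly positive field voltage and two inequalities on the parameters (Assumption \ref{ass2}), any nonzero exchange of \emph{active} power makes the state unique, and an observer recovers it in finite time (Proposition \ref{pro2}). No prior region or sign is imposed on the state, and synchronism need not be kept. The proof rests on two monomials in the mean and the difference of a pair of indistinguishable trajectories. Their differential equations do not involve the network.

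\item For phasor models of any order with uniformly convex magnetic energy (Assumption \ref{ass3}), a condition on the \emph{reactive} power gives a globally exponentially convergent observer with no gains to tune (Proposition \ref{pro3}). We know of no earlier global convergence proof for PMU-based observers at this level of detail.
\end{itemize}

Several tools are borrowed. The linear reparameterization is due to \cite{BOB}, and our second observer is its nonlinear counterpart, a virtual system in the sense of \cite{WAN}. Indistinguishable trajectories were used to study induction motors in \cite{IBA}. Propagating a polynomial along linear dynamics and then solving for the state appears in \cite{BER}, and lifted information filters appear in \cite{YI}. Energy-based models of saturation are discussed in \cite{JEB}.

The terminal signals are arbitrary in what follows. Hence the results apply to each machine of a multimachine system separately, whatever the network, loads and controllers.

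\section{Mathematical Models and Problem Formulation}
\label{sec2}

Let $V,I\in\mathbb C$ be the terminal voltage and current phasors, $Q:=\im(V\bar I)$ the reactive power and $R_s\ge0$ the stator resistance. By active power we mean the air-gap power $P:=\re(V\bar I)+R_s|I|^2$. The rotor angle $x_1$ and the speed deviation $x_2$ obey
\begin{equation}
\label{swing}
\dot x_1=x_2,\qquad \dot x_2=-a_0x_2+b_0(u_1-P),
\end{equation}
where $u_1$ is the mechanical power. The field voltage is $u_2$, and the axis currents are defined by $I_q-jI_d:=Ie^{-jx_1}$.

\subsection{Fourth order model}

With $x_3=E_d'$, $x_4=E_q'$ and a common transient reactance $X'$, the electrical equations are
\begin{subequations}
\label{four}
\begin{align}
T_{q0}'\dot x_3&=-x_3+(X_q-X')I_q,\\
T_{d0}'\dot x_4&=-x_4-(X_d-X')I_d+u_2,\\
E&:=V+(R_s+jX')I=(x_4-jx_3)e^{jx_1}.\label{emf}
\end{align}
\end{subequations}
For $R_s=0$ this is the model of \cite{BOB}. We define
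$$
\tau_q:=\frac{T_{q0}'}{X_q-X'},\quad \tau_d:=\frac{T_{d0}'}{X_d-X'},\quad k:=\frac{\tau_d}{\tau_q}.
$$

\subsection{Saturated model of arbitrary order}

Let $\lambda\in\rea^n$ collect the fluxes of the rotor circuits, let $\varphi\in\mathbb C\simeq\rea^2$ be the air-gap flux in the rotor frame and let $X_\ell>0$ be the stator leakage reactance. With stator transients neglected, as they are in \eqref{four}, the electrical equations are
\begin{subequations}
\label{gen}
\begin{align}
\dot\lambda&=-R\nabla_\lambda H(\varphi,\lambda)+gu_2,\\
\nabla_\varphi H(\varphi,\lambda)&=-(I_d+jI_q)=-jIe^{-jx_1},\\
E_a&:=V+(R_s+jX_\ell)I=\varphi e^{jx_1}.
\end{align}
\end{subequations}
Here $H$ is the magnetic energy without the stator leakage, $R=R^\top>0$ is the rotor resistance matrix and $g\in\rea^n$ selects the field winding.

\subsection{Assumptions and objective}

\begin{assumption}[both models]\label{ass1}\em
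The \emph{data} $(V,I,u_2)$ are available, Lebesgue measurable and bounded on $[0,\infty)$. The electrical model is known. The internal voltage, $|E|$ or $|E_a|$, is bounded away from zero.
\end{assumption}

\begin{assumption}[model \eqref{four}]\label{ass2}\em
$X_d\ge X_q>X'>0$, $k>2$ and $\inf_t u_2(t)>0$.
\end{assumption}

\begin{assumption}[model \eqref{gen}]\label{ass3}\em
$H$ is of class $C^2$, and there are positive constants $L_H,X_m,T_0$ such that, everywhere, $\|\nabla^2H\|\le L_H$ and
$$
\nabla^2H\ge\begin{bmatrix}X_m^{-1}\mathrm{Id}&0\\0&0\end{bmatrix},\quad
\nabla^2H\ge\begin{bmatrix}0&0\\0&(T_0R)^{-1}\end{bmatrix}.
$$
\end{assumption}

\noindent\textbf{Problem Formulation:} Call two solutions of the electrical equations \emph{indistinguishable} if they have the same data. Determine when such solutions exist, and design an observer, driven by the data only, for $x_1$ and the electrical states. Errors are written $\tilde{(\cdot)}:=\hat{(\cdot)}-(\cdot)$, and angles are taken modulo $2\pi$.

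\begin{remark}
Our observers do not use \eqref{swing}. The speed is determined by the angle and, as in \cite{BOB}, it can be estimated with \cite[Lemma 1]{LOR} if the mechanical data are known.
\end{remark}

\begin{remark}
The single machine simulated in \cite{BOB} has $k\approx29$ and, up to rounding, $X_d=X_q$.
\end{remark}

\begin{remark}
In Assumption \ref{ass3}, $X_m$ bounds the incremental magnetizing reactance and $T_0$ bounds the open-circuit time constants. The usual equivalent circuits \cite{KUN} correspond to
$$
H=H_m(\varphi)+\sum_{i=1}^n\frac{(\lambda_i-n_i^\top\varphi)^2}{2l_i},
$$
where $l_i>0$ and the unit vector $n_i\in\rea^2$ are the leakage and the axis of the $i$-th circuit. The assumption holds if $\nabla^2H_m$ is bounded and at least $X_m^{-1}\mathrm{Id}$. With quadratic $H_m$, one circuit per axis gives the salient fourth order model and two give the sixth order model. A non-quadratic $H_m$ describes saturation and cross-saturation.
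\end{remark}

\section{Excitation and Observability: A Fundamental Difference}
\label{sec3}

Until Subsection \ref{sub53} we study \eqref{four} under Assumptions \ref{ass1} and \ref{ass2}. Define the known real signals $G,B,r,f,\alpha_q,\alpha_d$ by
\begin{gather*}
G-jB:=\frac IE,\qquad r:=|E|,\qquad f:=\frac{u_2}{X_d-X'},\\
\alpha_q:=B+\frac1{X_q-X'},\qquad \alpha_d:=B+\frac1{X_d-X'}.
\end{gather*}
Then $P=Gr^2$ and $Q+X'|I|^2=Br^2$. The differences
$$
\sigma:=\alpha_q-\alpha_d\ge0,\qquad \kappa:=\tau_d-\tau_q>0
$$
are constant, and $\sigma=0$ exactly when $X_d=X_q$. Fix positive constants such that
\begin{equation}
\label{bounds}
|G|\le\bar G,\quad |B|\le\bar B,\quad \underline f\le f\le\bar f,\quad \underline r\le r\le\bar r.
\end{equation}
A constant is called \emph{uniform} if it depends only on these bounds and the machine parameters. We start from the following result, restated in our notation.

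\begin{proposition}[{\cite[Lemma 2]{BOB}}]\label{pro1}\em
The vector $z:=\col(x_3,x_4)$ satisfies $|z|=r$ and
\begin{equation}
\label{ltv}
\begin{aligned}
\tau_q\dot z_1&=-\alpha_qz_1+Gz_2,\\
\tau_d\dot z_2&=-Gz_1-\alpha_dz_2+f,
\end{aligned}
\end{equation}
which we abbreviate as $\dot z=A(t)z+b(t)$.
\end{proposition}

Indeed, it suffices to insert $I_q-jI_d=(G-jB)(x_4-jx_3)$ in \eqref{four}. Call a solution $w$ of \eqref{ltv} \emph{consistent} on an interval if $|w|=r$ there. Such a $w$ defines an angle through \eqref{emf}, and the same computation shows that it then solves \eqref{four}. Thus the consistent solutions are exactly the trajectories indistinguishable from the true one.

To build examples, note that any $(G,B,f)$ and any nonvanishing solution $z$ of \eqref{ltv} arise from data: take $E=|z|$, $I=(G-jB)E$ and $V=E-(R_s+jX')I$.

In \cite{BOB} one writes $z=\xi+\Phi\theta$, where $\xi$ solves \eqref{ltv}, $\dot\Phi=A\Phi$, $\Phi(0)=\mathrm{Id}$ and $\theta$ is constant. Expanding $|z|^2=r^2$ gives a regression that is linear in five monomials of $\theta$. Up to constant factors, its regressor $\psi\in\rea^5$ consists of the entries of $\Phi^\top\xi$ and $\Phi^\top\Phi$. The signal $\Delta$ is the determinant of a matrix obtained by passing $\psi$ through stable linear time-invariant filters, and \cite[Proposition 2]{BOB} assumes $\Delta\notin\call_2$.

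\begin{lemma}\label{lem1}\em
If $\inf_t\alpha_d>0$, in particular if $Q\ge0$, then $\Delta\in\call_2$. Moreover, there is an equilibrium with $P>0$ at which the entries of $\psi$ are linearly dependent functions of time.
\end{lemma}

\begin{proof}
Along $\dot\eta=A\eta$ we have
$$
\frac12\frac{d}{dt}(\tau_q\eta_1^2+\tau_d\eta_2^2)=-\alpha_q\eta_1^2-\alpha_d\eta_2^2 .
$$
If $\inf\alpha_d>0$, then $\Phi$ decays exponentially and $\xi=z-\Phi\theta$ is bounded. Hence $\psi$ and $\Delta$ decay exponentially.

For the second claim take $B=0$ and constant $G,f$. At $G=0$ the eigenvalues of $A$ have ratio $T_{d0}'/T_{q0}'\ge k>2$, so $(\operatorname{tr}A)^2/\det A>9/2$. This quotient tends to zero as $G\to\infty$. It therefore equals $9/2$ for some $G>0$, where the eigenvalues are of the form $s_0,2s_0$. At the equilibrium $z=-A^{-1}b$, the five entries of $\psi$ lie in the span of $e^{s_0t},e^{2s_0t},e^{3s_0t},e^{4s_0t}$.
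\end{proof}

At that equilibrium even the interval excitation required in \cite{YI} fails. We will see that the state is nevertheless observable.

\section{Reparameterization of Indistinguishable Trajectories}
\label{sec4}

In this section we describe two consistent solutions by their mean and their difference.

\begin{definition}\em
An \emph{ambiguous pair} on an interval $\cali$ is a pair $(m,\eta)$ of $\rea^2$-valued functions such that, on $\cali$,
\begin{gather*}
\dot m=Am+b,\qquad\dot\eta=A\eta,\\
\eta\ne0,\qquad m^\top\eta=0,\qquad |m|\le r.
\end{gather*}
\end{definition}

If $w\ne z$ is consistent, then $m=(z+w)/2$ and $\eta=(z-w)/2$ form such a pair, since $4m^\top\eta=|z|^2-|w|^2$. The definition puts no bound on $\eta$, so it also covers the infinitesimal differences needed in the noise analysis. The next two lemmas use the data only through \eqref{ltv} and \eqref{bounds}. Relations involving $G,B,f$ or derivatives hold almost everywhere.

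\begin{lemma}\label{lem2}\em
Let $(m,\eta)$ be an ambiguous pair on $\cali$.
\begin{enumerate}[{\bf C1}]
\item With $h:=\tau_qf+2(\tau_d\alpha_q-\tau_q\alpha_d)m_2$,
\begin{equation}
\label{alg}
\kappa G(m_2^2-m_1^2)=hm_1.
\end{equation}
\item On any subinterval where $m_2\neq0$, the functions
$$
N:=m_1|m_2|^k,\qquad M:=\eta_1|m_2|^{-k}
$$
satisfy $M\ne0$ and
\begin{subequations}
\label{NM}
\begin{align}
\kappa\dot N&=\Big((k+1)\sigma+\frac{kf}{m_2}\Big)N,\label{N}\\
\tau_q\dot M&=-\Big(\sigma+\frac f{m_2}\Big)M.\label{M}
\end{align}
\end{subequations}
\item There are uniform constants $\varepsilon,c_1>0$ such that $\cali$ splits into three consecutive, possibly empty, intervals $\cali_-,\cali_0,\cali_+$, on which $m_2\le-\varepsilon$, $|m_2|<\varepsilon$ and $m_2\ge\varepsilon$, respectively. Moreover,
\begin{equation}
\label{band}
\tau_d\dot m_2\ge\underline f/2\ \text{ on }\cali_0,\quad |G|\le c_1|N|\ \text{ on }\cali_\pm .
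\end{equation}
In particular, $m_2$ has at most one zero and $\cali_0$ has length at most $4\tau_d\varepsilon/\underline f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $m^\top\eta=0$ shows that $\eta$ is orthogonal to
\begin{align*}
p&:=\tau_q\tau_d\big[(A+A^\top)m+b\big]\\
&=\begin{bmatrix}-2\tau_d\alpha_qm_1+\kappa Gm_2\\ \kappa Gm_1-2\tau_q\alpha_dm_2+\tau_qf\end{bmatrix}.
\end{align*}
The planar vectors $p$ and $m$ are both orthogonal to $\eta\ne0$. Hence $p_1m_2-p_2m_1=0$, which is {\bf C1}.

For {\bf C2} we use $k\tau_q=\tau_d$, then \eqref{ltv} and then \eqref{alg}:
\begin{align*}
\frac{\tau_q\dot N}{|m_2|^k}&=\tau_q\dot m_1+\frac{m_1}{m_2}\tau_d\dot m_2\\
&=-(\alpha_q+\alpha_d)m_1+\frac{G(m_2^2-m_1^2)+fm_1}{m_2}\\
&=\Big(-\alpha_q-\alpha_d+\frac{h+\kappa f}{\kappa m_2}\Big)m_1.
\end{align*}
Since
$$
2(\tau_d\alpha_q-\tau_q\alpha_d)-\kappa(\alpha_q+\alpha_d)=(\tau_d+\tau_q)\sigma,
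$$
the last bracket equals $[(\tau_d+\tau_q)\sigma+\tau_df/m_2]/\kappa$. This gives \eqref{N}. Next, $\eta_2=-\eta_1m_1/m_2$. Therefore $\eta_1\ne0$ and
$$
\tau_q\frac{\dot\eta_1}{\eta_1}=-\alpha_q-\frac{Gm_1}{m_2},\quad
\tau_d\frac{\dot m_2}{m_2}=-\alpha_d-\frac{Gm_1}{m_2}+\frac f{m_2}.
$$
Subtracting these two identities gives \eqref{M}.

To prove {\bf C3}, take a uniform $\varepsilon$ so small that $|m_2|<\varepsilon$ implies $h\ge\tau_q\underline f/2$. Multiplying \eqref{alg} by $G$ gives $hGm_1\le\kappa G^2m_2^2$. Thus, wherever $|m_2|<\varepsilon$,
$$
\tau_d\dot m_2=f-\alpha_dm_2-Gm_1\ge\underline f-|\alpha_d|\varepsilon-\frac{2\kappa\bar G^2\varepsilon^2}{\tau_q\underline f}.
$$
This is at least $\underline f/2$ after a further uniform reduction of $\varepsilon$. So $m_2$ increases strictly while it lies in $(-\varepsilon,\varepsilon)$. Each of the inequalities $m_2>-\varepsilon$ and $m_2\ge\varepsilon$ therefore persists once it holds, which gives the splitting. Finally, on $\cali_\pm$, \eqref{alg} yields
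$$
\kappa\varepsilon^2|G|\le(|h|+\kappa\bar G\bar r)|m_1|\le(|h|+\kappa\bar G\bar r)\varepsilon^{-k}|N|,
$$
and $h$ has a uniform bound.
\end{proof}

\begin{remark}
The network enters \eqref{ltv} through $G$ and $B$, and neither appears in \eqref{NM}. This cancellation is the reason why the results below hold along arbitrary trajectories.
\end{remark}

Some of the statements require that, for a constant $\mu>0$,
\begin{equation}
\label{margin}
f\ge\Big(1+\frac1k\Big)\sigma r+\mu .
\end{equation}
In physical terms, $u_2$ exceeds $(1+\frac1k)\frac{X_d-X_q}{X_q-X'}|E|$ by a fixed amount. The condition involves measured signals only, and it holds automatically if $X_d=X_q$. When it is assumed, uniform constants may depend on $\mu$.

\begin{lemma}\label{lem3}\em
The following properties hold.
\begin{enumerate}[{\bf P1}]
\item If $w\ne z$ is consistent on $[0,\infty)$, then $P=0$ almost everywhere and $w=\col(-z_1,z_2)$.
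\item In the situation of {\bf P1}, $z_1\to0$ exponentially if $z_2(t)\ge0$ for some $t$, or if \eqref{margin} holds.
\item Under \eqref{margin} there is a uniform constant $\cale_*>0$ such that $\int_\cali|P|\,dt\le\cale_*$ for every compact interval $\cali$ that carries an ambiguous pair.
\end{enumerate}
\end{lemma}

\begin{proof}
For {\bf P1}, let $m=(z+w)/2$ and $\eta=(z-w)/2$, so that $|m|,|\eta|\le\bar r$. By \eqref{N}, on an interval free of zeros of $m_2$ the function $N$ vanishes everywhere or nowhere. There are at most two maximal such intervals, and we show that $N=0$ on each.

Suppose first that $N\ne0$ on the unbounded one. As $\cali_0$ is bounded, either $\cali_+$ is unbounded or $\cali_-=[0,\infty)$. In the first case \eqref{N} makes $|N|$ grow exponentially, which contradicts $|N|\le\bar r^{k+1}$. In the second case \eqref{NM} gives
$$
\frac d{dt}\big(\kappa\ln|N|+(k+1)\tau_q\ln|M|\big)=-\frac f{m_2}\ge\frac{\underline f}{\bar r}.
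$$
This is also impossible, because $N$ is bounded and $|M|\le\bar r\varepsilon^{-k}$.

Suppose next that $m_2(t_0)=0$ for some $t_0>0$. We have just shown that $m_1=0$ for $t>t_0$, whence $\eta_2=0$ there by orthogonality. So $\eta_2(t_0)=0$ and $\eta_1(t_0)\ne0$. Let $s:=t_0-t\downarrow0$. The functions $m,\eta$ are Lipschitz, so
$$
m_1=-m_2\eta_2/\eta_1=O(s^2),
$$
while $|m_2|\ge\underline fs/(2\tau_d)$ by \eqref{band}. Consequently,
$$
|N|^\kappa|M|^{\tau_d}=|m_1|^\kappa\Big|\frac{\eta_1}{m_2}\Big|^{\tau_d}=O(s^{\tau_d-2\tau_q})\to0,
$$
where we used $k>2$. By \eqref{NM} the left-hand side is a constant multiple of $e^{\sigma t}$ on $[0,t_0)$. The constant must be zero, and $M\neq0$, so $N=0$ on $[0,t_0)$.

Thus $m_1=\eta_2=0$ on $[0,\infty)$, that is, $w=\col(-z_1,z_2)$. Now \eqref{alg} gives $G=0$ almost everywhere, proving {\bf P1}.

For {\bf P2}, note that $m_2=z_2$ and $\eta_1=z_1$. If $\cali_+$ is unbounded, then $M$ decays exponentially by \eqref{M}, and $|z_1|\le\bar r^k|M|$. Otherwise $\cali_-=[0,\infty)$. This is excluded if $z_2(t)\ge0$ for some $t$. It is also excluded by \eqref{margin}, since then $f/|m_2|-\sigma\ge\mu/\bar r$ and the bounded function $|M|$ would grow exponentially.

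For {\bf P3}, set $\rho:=k\mu/(\kappa\bar r)$. By \eqref{margin} and $|m_2|\le r$, the bracket in \eqref{N} is at least $\kappa\rho$ on $\cali_+$ and at most $-\kappa\rho$ on $\cali_-$. Hence $|N|\le\bar r^{k+1}e^{-\rho s}$, where $s$ is the distance to the right end of $\cali_+$ or to the left end of $\cali_-$, respectively. With $\Lambda:=\max\{1,c_1\bar r^{k+1}/\bar G\}$, \eqref{band} gives
$$
|G|\le\bar G\min\{1,\Lambda e^{-\rho s}\}\quad\text{on }\cali_\pm .
$$
Integrating $|P|\le\bar r^2|G|$ over the three intervals proves the claim with
\begin{equation}
\label{estar}
\cale_*:=\bar r^2\bar G\Big(\frac{4\tau_d\varepsilon}{\underline f}+\frac{2(1+\ln\Lambda)}\rho\Big).
\end{equation}
\end{proof}

\section{Proposed State Observers}
\label{sec5}

By Lemma \ref{lem3}, an observer for \eqref{four} only has to find a consistent solution. We first show how to do this without storing past data, and then state the main result. The saturated model is treated last.

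\subsection{Derivation of the cost function}
\label{sub51}

Let $v(w):=\col(1,w_1,w_2,w_1^2,w_1w_2,w_2^2)$. By the product rule, every solution $w$ of \eqref{ltv} satisfies $\frac d{dt}v(w)=\cala(t)v(w)$, where the entries of $\cala\in\rea^{6\times6}$ are linear in those of $A$ and $b$. Also,
$$
c^\top v(w)=|w|^2-r^2,\qquad c:=\col(-r^2,0,0,1,0,1).
$$
Fix a uniform bound $a$ on $\|\cala\|$ and a gain $\gamma>2a$. The observer is
\begin{subequations}
\label{obs}
\begin{align}
\dot\Omega&=-\gamma\Omega-\cala^\top\Omega-\Omega\cala+cc^\top,\quad\Omega(0)=0,\label{omega}\\
\hat z(t)&\in\operatorname*{arg\,min}_{|\zeta|=r(t)}J_t(\zeta),\quad J_t(\zeta):=v(\zeta)^\top\Omega(t)v(\zeta),\\
\hat x_1&=\arg\frac{E}{\hat z_2-j\hat z_1},\qquad \col(\hat x_3,\hat x_4)=\hat z .
\end{align}
\end{subequations}
Any minimizer may be chosen. On the circle, $J_t$ is a trigonometric polynomial of degree at most four. Unless it is constant, its critical points are given by the roots of one polynomial of degree at most eight.

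\begin{lemma}\label{lem4}\em
The matrix $\Omega$ is bounded. For $t>0$, the solution of \eqref{ltv} that equals $\hat z(t)$ at time $t$ is consistent on $[0,t]$. There is $t_c<\infty$ such that, for $t\ge t_c$, this solution is consistent on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\Xi(s,t)$ be the transition matrix of $\cala$, so that $\|\Xi(s,t)\|\le e^{a|t-s|}$. The solution of \eqref{omega} is
$$
\Omega(t)=\int_0^te^{-\gamma(t-s)}\Xi(s,t)^\top c(s)c(s)^\top\Xi(s,t)\,ds,
$$
which is bounded because $\gamma>2a$. If $w$ solves \eqref{ltv} with $w(t)=\zeta$, then
\begin{equation}
\label{cost}
\begin{aligned}
J_t(\zeta)&=\int_0^te^{-\gamma(t-s)}\big(c(s)^\top\Xi(s,t)v(\zeta)\big)^2ds\\
&=\int_0^te^{-\gamma(t-s)}\big(|w(s)|^2-|z(s)|^2\big)^2ds.
\end{aligned}
\end{equation}
Since $J_t(z(t))=0$, every minimizer has zero cost. This gives the second claim.

Finally, consider the linear span of the quadratic polynomials $\theta\mapsto|z(s)+\Phi(s)\theta|^2-|z(s)|^2$, for $0\le s\le t$. It is nondecreasing in $t$ and has dimension at most six, so it is constant from some time $t_c>0$ on. A common zero of these polynomials for $s\le t_c$ is therefore a common zero for all $s$.
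\end{proof}

\subsection{Main result for the fourth order model}
\label{sub52}

\begin{proposition}\label{pro2}\em
Consider the model \eqref{four} under Assumptions \ref{ass1} and \ref{ass2}, with the observer \eqref{obs}. Let $\tilde x:=\col(\tilde x_1,\tilde x_3,\tilde x_4)$.
\begin{enumerate}[(i)]
\item If $P$ is not almost everywhere zero, then no other trajectory is indistinguishable from the true one on $[0,\infty)$, and $\tilde x(t)=0$ for all sufficiently large $t$.
\item If $P=0$ almost everywhere, then the consistent solutions on $[0,\infty)$ are exactly $\col(\pm x_3,x_4)$. Still, $\tilde x\to0$ exponentially if $x_4(t)\ge0$ for some $t$, or if \eqref{margin} holds.
\item Under \eqref{margin}, $\tilde x(t)=0$ whenever $\int_0^t|P|\,ds>\cale_*$, with $\cale_*$ given by \eqref{estar}.
\item Assume \eqref{margin} and fix $T>0$. There are $\nu_0,C>0$, depending only on $T$, $\gamma$ and uniform constants, with the following property. If the observer receives the data with errors bounded by $\nu\le\nu_0$, then $|\tilde x(t)|\le C\nu$ at every $t\ge T$ such that
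\begin{equation}
\label{load}
\Big|\int_{t-T}^tP\,ds\Big|\ge2\cale_*.
\end{equation}
\end{enumerate}
In particular, if $X_d=X_q$, the observer converges along every trajectory satisfying Assumptions \ref{ass1} and \ref{ass2}.
\end{proposition}

\begin{proof}
Nonzero complex numbers satisfy
\begin{equation}
\label{arg}
|\arg(p/q)|\le\pi|p-q|/|q|.
\end{equation}
Since $r\ge\underline r$, it suffices to estimate $\tilde z$.

Claim (i) follows from {\bf P1} and Lemma \ref{lem4}. If $P=0$, then $G=0$ and $\col(-z_1,z_2)$ is a consistent solution. By {\bf P1} there are no further ones, so $|\tilde z|\le2|z_1|$ for $t\ge t_c$. Either $z_1\equiv0$ or {\bf P2} applies, which proves (ii). If $t>0$ and $\hat z(t)\ne z(t)$, Lemma \ref{lem4} gives an ambiguous pair on $[0,t]$. Hence (iii) follows from {\bf P3}.

To prove (iv) we first show that
\begin{equation}
\label{lip}
\sqrt{J_t(\zeta)}\ge c_0|\zeta-z(t)|\quad\text{for }|\zeta|=r(t),
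\end{equation}
with one constant $c_0>0$ for all trajectories and times satisfying \eqref{bounds}, \eqref{margin} and \eqref{load}. Suppose that no such constant exists. After a time shift, \eqref{cost} provides signals $(G_i,B_i,f_i)$ on $[0,T]$ and solutions $z_i\ne w_i$ of the corresponding systems \eqref{ltv} with the following properties. The three conditions hold with $r_i=|z_i|$, we have $|w_i(T)|=|z_i(T)|$, and the functions
$$
m^i:=\frac{z_i+w_i}2,\qquad\eta^i:=\frac{z_i-w_i}{|z_i(T)-w_i(T)|}
$$
satisfy $(m^i)^\top\eta^i\to0$ in $L^2(0,T)$.

The functions $z_i,w_i,\eta^i$ solve linear equations with bounded coefficients and bounded final values. They are therefore bounded and Lipschitz, uniformly in $i$. Along a subsequence they converge uniformly to limits $z,w,\eta$, while $(G_i,B_i,f_i)$ converges weakly-$*$ in $L^\infty$ to a limit $(G,B,f)$. The integral forms of the differential equations pass to the limit. So do \eqref{bounds}, \eqref{margin} and \eqref{load}, with $r=|z|$ and $P=Gr^2$.

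With $m=(z+w)/2$ we have $m^\top\eta=0$ and $|\eta(T)|=1$. Furthermore,
$$
|z_i|^2-|w_i|^2=2|z_i(T)-w_i(T)|\,(m^i)^\top\eta^i\to0,
$$
so $|w|=r$ and $|m|\le r$. Thus $(m,\eta)$ is an ambiguous pair on $[0,T]$, and \eqref{load} contradicts {\bf P3}. This proves \eqref{lip}.

Now mark with a superscript $\nu$ the quantities computed from the perturbed data. For small $\nu_0$, the signals $\cala^\nu,c^\nu,r^\nu$ differ from $\cala,c,r$ by $O(\nu)$, and $\|\cala^\nu\|\le a'$ for a fixed $a'\in(a,\gamma/2)$. By variation of constants,
$$
\|\Xi^\nu(s,t)-\Xi(s,t)\|\le O(\nu)\,(t-s)e^{a'(t-s)},\quad s\le t.
$$
The first line of \eqref{cost} holds for the perturbed quantities too, and it expresses $\sqrt{J_t}$ as a weighted $L^2$ norm. The triangle inequality for this norm gives
$$
\Big|\sqrt{J_t^\nu(r^\nu n)}-\sqrt{J_t(rn)}\Big|\le C_1\nu
$$
for all unit vectors $n$, with $C_1$ independent of $t$. Put $\hat n:=\hat z/r^\nu$. By \eqref{lip} and the minimality of $\hat z$,
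\begin{align*}
c_0|r\hat n-z|&\le\sqrt{J_t^\nu(r^\nu\hat n)}+C_1\nu\\
&\le\sqrt{J_t^\nu(r^\nu z/r)}+C_1\nu\le2C_1\nu .
\end{align*}
Since $|\hat z-r\hat n|=O(\nu)$, claim (iv) follows.
\end{proof}

\begin{remark}
If $P\ge P_0>0$, then \eqref{load} holds for all $t\ge T:=2\cale_*/P_0$. A constant load suffices, and no fluctuation is needed. The constant $\cale_*$ has not been optimized, and our proof gives no value for $C$.
\end{remark}

\subsection{Main result for the saturated model}
\label{sub53}

System \eqref{ltv} describes the machine connected to its own measured admittance. This interpretation does not depend on linearity. For the model \eqref{gen} define the known signal $Y:=jI/E_a$. The true flux satisfies
\begin{equation}
\label{port}
\nabla_\varphi H(\varphi,\lambda)+Y\varphi=0,
\end{equation}
an equation from which the rotor angle has disappeared. We propose the observer
\begin{subequations}
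\label{twin}
\begin{align}
\dot{\hat\lambda}&=-R\nabla_\lambda H(\hat\varphi,\hat\lambda)+gu_2,\label{twina}\\
0&=\nabla_\varphi H(\hat\varphi,\hat\lambda)+Y\hat\varphi,\label{twinb}\\
\hat x_1&=\arg(E_a/\hat\varphi),
\end{align}
\end{subequations}
with $\hat x_1$ arbitrary when $\hat\varphi=0$. The condition we need is that, for some $\beta\in(0,1]$ and all $t$,
\begin{equation}
\label{react}
1+X_m\re Y=1+X_m\frac{Q+X_\ell|I|^2}{|E_a|^2}\ge\beta .
\end{equation}
It holds with $\beta=1$ if $Q\ge0$. Write $\|\lambda\|_R^2:=\lambda^\top R^{-1}\lambda$.

\begin{proposition}\label{pro3}\em
Consider the model \eqref{gen} under Assumptions \ref{ass1} and \ref{ass3}.
\begin{enumerate}[(i)]
\item If \eqref{react} holds, then for every $\hat\lambda(0)$ equations \eqref{twina}, \eqref{twinb} have a unique solution on $[0,\infty)$, and
\begin{align*}
\|\tilde\lambda(t)\|_R&\le e^{-\beta t/T_0}\|\tilde\lambda(0)\|_R,\\
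|\tilde x_1|&\le\frac{\pi X_mL_H}{\beta|E_a|}|\tilde\lambda|.
\end{align*}
\item Let the observer be driven instead by bounded signals $Y^\nu,u_2^\nu$ with $1+X_m\re Y^\nu\ge\beta$. Then
$$
\|\tilde\lambda(t)\|_R^2\le e^{-\beta t/T_0}\|\tilde\lambda(0)\|_R^2+T_0D^2/\beta^2,
$$
where $D$ is the supremum over time of
$$
\sqrt{X_m}\,|E_a||Y^\nu-Y|+\sqrt{T_0}\,\|g\|_R|u_2^\nu-u_2|.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
We treat both cases together, with $Y^\nu=Y$ and $D=0$ in (i). Let $\langle\cdot,\cdot\rangle$ be the real inner product on $\mathbb C$, so that $\langle\zeta,Y^\nu\zeta\rangle=|\zeta|^2\re Y^\nu$. The map
$$
F(\zeta):=\nabla_\varphi H(\zeta,\hat\lambda)+Y^\nu\zeta
$$
is continuous and strongly monotone, with modulus $X_m^{-1}+\re Y^\nu\ge\beta/X_m$. It therefore has a unique zero $\hat\varphi$. This zero is continuous in $Y^\nu$, bounded for $\hat\lambda=0$, and Lipschitz in $\hat\lambda$ with constant $X_mL_H/\beta$. Hence \eqref{twina} has a unique global solution.

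Let $p$ and $q$ be the increments of $\nabla_\varphi H$ and $\nabla_\lambda H$ from $(\varphi,\lambda)$ to $(\hat\varphi,\hat\lambda)$. Integrating the Hessian bounds along the segment between these points gives
\begin{equation}
\label{S}
S:=\langle\tilde\varphi,p\rangle+\tilde\lambda^\top q\ge\max\Big\{\frac{|\tilde\varphi|^2}{X_m},\frac{\|\tilde\lambda\|_R^2}{T_0}\Big\}.
\end{equation}
By \eqref{port} and \eqref{twinb}, $p=-Y^\nu\tilde\varphi-(Y^\nu-Y)\varphi$. Using $|\varphi|=|E_a|$ and \eqref{S}, we obtain
\begin{align*}
\frac12\frac d{dt}\|\tilde\lambda\|_R^2&=-S+\langle\tilde\varphi,p\rangle+\tilde\lambda^\top R^{-1}g\,(u_2^\nu-u_2)\\
&\le-S+\frac{1-\beta}{X_m}|\tilde\varphi|^2+D\sqrt S\\
&\le-\beta S+D\sqrt S .
\end{align*}
For $D=0$, this and \eqref{S} give the first estimate in (i). In general, Young's inequality gives
$$
\frac d{dt}\|\tilde\lambda\|_R^2\le-\frac\beta{T_0}\|\tilde\lambda\|_R^2+\frac{D^2}\beta,
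$$
which proves (ii). Finally, in case (i), \eqref{port} implies $|F(\varphi)|\le L_H|\tilde\lambda|$. Strong monotonicity then yields $|\tilde\varphi|\le X_mL_H|\tilde\lambda|/\beta$, and \eqref{arg} gives the bound on $\tilde x_1$. If $\hat\varphi=0$, that bound is at least $\pi$ and holds trivially.
\end{proof}

\begin{remark}
Put $U:=V+R_sI$ and $X_s:=X_\ell+X_m$. The left-hand side of \eqref{react} equals
$$
\re\frac{U+jX_sI}{U+jX_\ell I}.
$$
It is positive exactly when the apparent impedance $U/I$ lies outside the closed disc with diameter $[-jX_s,-jX_\ell]$. Apart from the choice of its end points, this is the circle of the classical loss-of-excitation relay \cite{MAS}. The disc is contained in the deeply underexcited region $Q\le-|U|^2/X_s$. Note also that the rate $\beta/T_0$ does not depend on the number of rotor circuits.
\end{remark}

\section{Examples and Sharpness}
\label{sec6}

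The following examples are exact solutions. They show that the restrictions in the main results come from the problem rather than from the observers.

\subsection{Fourth order model}

\subsubsection{The exception in Proposition \ref{pro2}(ii)}
Let $X_d>X_q$, $G=\alpha_q=0$ and let $f>0$ be constant. For any $z_1\ne0$, the points $\col(\pm z_1,-f/\sigma)$ are equilibria of \eqref{ltv} with equal norms. Both satisfy \eqref{swing} with $x_2=u_1=0$. Hence no observer converges on all trajectories when $X_d>X_q$, even if it knows $u_1$ and the mechanical parameters.

\subsubsection{The factor $1+1/k$ in \eqref{margin}}
Let $\sigma>0$ and $\delta>0$, and take the constants
$$
f=\Big(1+\frac1k\Big)\sigma,\quad\alpha_q=-\frac\sigma{k(1+\delta^2)},\quad G=-\alpha_q\delta>0.
$$
Substitution shows that $m=\col(\delta,-1)$ is an equilibrium of \eqref{ltv}, and that
$$
\eta(t)=\delta e^{\sigma(t-T)/\tau_d}\col(1,\delta)
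$$
solves $\dot\eta=A\eta$ and is orthogonal to $m$. So $m\pm\eta$ are indistinguishable on $[0,T]$, with $1\le r\le1+\delta^2$. After time $T$ we hold $z=m+\eta$ at rest, with the same $f$, by solving the equilibrium equations for $(G,B)$. These equations are linear, with determinant $\pm r^2$.

All bounds are independent of $T$. The energy delivered on $[0,T]$ is at least $GT$, yet the two states at time $T$ are at least $2\delta$ apart. If $1+1/k$ is replaced by any smaller number, the weakened condition \eqref{margin} holds for small $\delta$, with $\mu$ independent of $T$. Thus no uniform energy threshold exists under the weakened condition.

\subsubsection{Gradient-descent observer}
The global behavior of
$$
\dot{\hat z}=\Gamma(r^2-|\hat z|^2)\hat z+A\hat z+b
$$
was left open in \cite{BOB}. Under Assumption \ref{ass2} it is not globally convergent for large scalar $\Gamma$. Take $G=B=0$, $u_2=1$ and $z=\col(0,1)$. If $\Gamma T_{d0}'>4$, the equation $\Gamma T_{d0}'s(1-s)=1$ has a root $s\in(\frac12,1)$, and $\hat z=\col(0,-s)$ is an equilibrium. The eigenvalues of its Jacobian are
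$$
\frac{1+s}{sT_{d0}'}-\frac1{T_{q0}'}\quad\text{and}\quad\Gamma(1-2s)(1+s)<0 .
$$
As $\Gamma\to\infty$ we have $s\to1$, and the first eigenvalue tends to $2/T_{d0}'-1/T_{q0}'<0$. The false equilibrium is then exponentially stable. By the implicit function theorem it persists, and remains stable, under a small constant load.

\subsection{Saturated model}

Let $Y\in\mathbb C$ be any value with $1+X_m\re Y<0$. We construct a machine that satisfies Assumption \ref{ass3} and has two indistinguishable equilibria with this $Y$. Put $d:=X_m^{-1}+\re Y<0$ and
$$
K:=\diag\big(X_m^{-1},\,-\re Y-(\im Y)^2/d\big)\ge X_m^{-1}\mathrm{Id}.
$$
The real-linear map $K+Y$ on $\mathbb C\simeq\rea^2$ has the matrix
$$
\begin{bmatrix}d&-\im Y\\ \im Y&-(\im Y)^2/d\end{bmatrix},
$$
which has rank one. Choose $\eta\ne0$ in its kernel and $m\ne0$ orthogonal to $\eta$. Take $n=2$, $R=\mathrm{Id}$, $g=(K+Y)m$, $u_2=1$ and
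$$
H=\tfrac12\varphi^\top K\varphi+\tfrac12|\lambda-\varphi|^2.
$$
Assumption \ref{ass3} holds with the given $X_m$ and suitable $L_H,T_0$. The two points $\varphi=m\pm\eta$, $\lambda=\varphi+g$ satisfy \eqref{port} and $\dot\lambda=0$. They share the data $E_a=|m+\eta|$, $I=-jYE_a$, as well as $u_1=P$, but their rotor angles $-\arg(m\pm\eta)$ differ.

Therefore no observer can be guaranteed to converge, for the whole class, at any interior point of the disc. This example may involve cross-coupling between the axes. Particular machines can remain observable inside the disc, as Proposition \ref{pro2} shows.

\section{Conclusion and Future Research}
\label{sec7}

Under Assumptions \ref{ass1} and \ref{ass2} we have classified the indistinguishable trajectories of the fourth order flux-decay model. They are mirror pairs with zero active power, and a finite-dimensional observer is eventually exact on every loaded trajectory. Under Assumptions \ref{ass1} and \ref{ass3}, the reactive power condition \eqref{react} gives global exponential convergence for saturated machines of any order.

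The identities \eqref{NM} use one rotor circuit per axis and equal transient reactances, and we make no claim about exact observability beyond that case. Both observers need the field voltage and the electrical parameters, and both neglect stator transients. Removing these requirements from Proposition \ref{pro3}, and testing the observers on sampled field data, remain open.

\end{document}
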